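# Matching Hitting-Time Lower Bounds for Muon with Finite-Step Newton–Schulz Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy and Chakraborty proved that full-batch Muon with five tuned Newton–Schulz steps trains a wide two-layer ReLU network to loss $\varepsilon$ in $O\big(n^{3/2}/((1-\mu)\lambda_0\sqrt\varepsilon)\big)$ steps. Here $n$ is the sample size, $\mu$ the momentum, and $\lambda_0$ the smallest eigenvalue of the tangent kernel. They left open whether the bound is tight and whether momentum can accelerate Muon. We prove that, for small $\varepsilon$, their learning rate and iteration bound are optimal up to constant factors, jointly in $n$, $\lambda_0$, $\mu$ and $\varepsilon$. At every larger constant learning rate, some labels keep the loss above $\varepsilon$ for an arbitrarily long horizon. The hard instances use small output weights and large width, both of which their theorem allows. Two properties of the tuned map cause the failure: its Frobenius normalization can keep the momentum buffer rotating, and its first overshoot then pushes a slow residual away from zero. Deleting the Newton–Schulz steps improves the worst-case hitting time by a factor of order at least $\sqrt{n/\lambda_0}$.

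## 1 Introduction

Must Muon's learning rate shrink as its momentum grows and the data become ill-conditioned? Muon [2] applies a fixed matrix polynomial to a normalized momentum buffer, so its steps do not shrink near a minimizer. Some loss floor is therefore expected. One step changes the predictions of a two-layer network by $O(\eta\sqrt n)$, which suggests that $\eta\approx\sqrt{\varepsilon/n}$ should be enough to reach loss $\varepsilon$. The guarantee of Roy and Chakraborty [1] uses a rate that is smaller by the factor $(1-\mu)\sqrt{\lambda_0/n}$. Their experiments succeed without the factor $1-\mu$, and they ask whether momentum can accelerate Muon as it accelerates gradient descent on wide ReLU networks [8].

Known negative results do not settle these questions. Gonon, Muşat and Boumal [3] show that exact polar updates on an isotropic quadratic stay on a lattice, which gives the exponent $\varepsilon^{-1/2}$ for that method. Jawanpuria, Garai and Mishra [4] treat normalized Newton–Schulz updates without momentum. They show that one of any two consecutive iterates is at distance $\Omega(\eta)$ from the minimizer, which does not bound the best iterate. Neither floor grows with conditioning or momentum. Other obstructions concern exact polar steps with line search [5], nonsmooth objectives [6], or stochastic gradients [7]. Appendix A compares the closest statements.

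We show that the whole factor $(1-\mu)\sqrt{\lambda_0/n}$ is necessary. We first build a least-squares problem with four measurements. Two residuals rotate forever, and their rotation holds a third residual at a large nonzero value. We then realize this problem with a ReLU network on a symmetric dataset, using the fourth measurement to set $\lambda_0$. Planar rotation obstructs heavy-ball momentum in the work of Goujaud, Taylor and Dieuleveut [9], and the pumping of angular momentum by non-gradient forces is familiar in mechanics [10]. Here that force comes from the optimizer's own normalization.

**Theorem (Informal statement).** *For every large $n$ and small $\lambda_0$, there are $n$ unit inputs with kernel eigenvalue $\lambda_0$ that have the following property. Let the output weights $\pm\alpha$ be small enough and the network wide enough. For every $\mu\in[0,1)$, every small $\varepsilon$ and every constant learning rate $\eta$, some labels with mean square at most one force Muon to take*
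$$\Omega\!\left(\frac{n^{3/2}}{(1-\mu)\lambda_0\sqrt\varepsilon}\right)$$
*steps to reach loss $\varepsilon$. If $\alpha\eta$ exceeds a constant times $(1-\mu)\sqrt{\lambda_0\varepsilon}/n$, the target is missed throughout any prescribed horizon.*

In this worst case, momentum slows Muon by a factor of order $(1-\mu)^{-1}$. The result concerns the coefficients used in practice and bounds the loss at every iterate. Theorem 3.1 gives the exact quantifiers.

## 2 Problem Setup and the Infinite-Width Update

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $a\wedge b=a_1b_2-a_2b_1$ on $\mathbb R^2$. The symbol $\asymp$ hides absolute constants.

### 2.1 Network and Muon Iteration

The model is that of [1]. The inputs $x_1,\dots,x_n\in\mathbb R^d$ have unit norm, $\sigma$ is the ReLU, and
$$u(W)_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad L(W)=\tfrac12|y-u(W)|^2 .$$
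Independently, $a_r$ is uniform on $\{\pm\alpha\}$ and $w_r(0)\sim\mathcal N(0,I_d)$. With $\sigma'(0)=1$ and $B_0=0$, Muon iterates
$$B_t=\mu B_{t-1}+\nabla L(W_{t-1}),\qquad W_t=W_{t-1}-\eta\,\mathrm{NS}(B_t).$$
To define $\mathrm{NS}$, let $\phi(x)=3.4445x-4.7750x^3+2.0315x^5$ and write $\Phi(x)=\phi^{\circ5}(x)=xP(x^2)$. Then
$$\mathrm{NS}(B)=P\!\left(\frac{BB^\top}{\|B\|^2}\right)\frac B{\|B\|},\qquad \mathrm{NS}(0)=0 .$$
By [1, Proposition 1], $\frac23x\le\Phi(x)\le\frac54$ on $[0,1]$. Hence $\mathrm{NS}(B)$ has spectral norm at most $\frac54$, and $\langle B,\mathrm{NS}(B)\rangle\ge\frac23\|B\|$.

The map $X\mapsto(XX^\top)^jX$ is $(2j+1)$-Lipschitz on the Frobenius unit ball. So there is an absolute constant $K_0$ such that, in every dimension,
$$\|\mathrm{NS}(B)-\mathrm{NS}(B')\|\le K_0\frac{\|B-B'\|}{\|B\|}\qquad(B\ne0).\tag{1}$$

Throughout, $\gamma=1-\mu$, $h=\alpha\eta$ and $S_t=\sum_{j<t}\mu^j$. As in [1], we use $\sum_{j<t}j\mu^j=\sum_{i=1}^{t-1}\mu^iS_{t-i}\le S_t/\gamma$. It shows that if consecutive terms of $p_0,\dots,p_{t-1}$ differ by at most $D$, then
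$$\Big|\frac1{S_t}\sum_{j<t}\mu^jp_{t-1-j}-p_{t-1}\Big|\le\frac D\gamma .\tag{2}$$

### 2.2 The Kernel Recursion

A *feature* is a function $A:\mathbb R^d\to\mathbb R^d$ that is square-integrable under $w\sim\mathcal N(0,I_d)$. We treat it as a matrix with one column for each $w$, so that $AA^\top=\mathbb E[A(w)A(w)^\top]$ and $\langle A,B\rangle=\mathbb E[A(w)^\top B(w)]$. The definition of $\mathrm{NS}$ and the bound (1) apply unchanged. Put
$$\Xi_i(w)=x_i\mathbf 1\{w^\top x_i\ge0\},\qquad \Xi(\beta)=\sum_i\beta_i\Xi_i,\qquad \mathcal F(\beta)_i=\langle\Xi_i,\mathrm{NS}(\Xi(\beta))\rangle .$$
The limiting tangent kernel is $H^\infty_{ij}=\langle\Xi_i,\Xi_j\rangle=k(x_i^\top x_j)$, where $k(t)=\frac t4+\frac{t\arcsin t}{2\pi}$. Its smallest eigenvalue is $\lambda_0$. At infinite width and zero initial output, the residual follows the *kernel recursion*
$$\beta_t=\mu\beta_{t-1}+e_{t-1},\qquad e_t=e_{t-1}-h\mathcal F(\beta_t),\qquad \beta_0=0,\quad e_0=y.\tag{3}$$
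Lemma 3.7 makes this approximation precise.

### 2.3 The Known Upper Bound

Let $R_0=\sqrt{3(|y|^2+n\alpha^2/2)/\delta}$. For the tuned map, [1, Theorem 3.1] prescribes
$$\eta=\frac4{75}\,\frac{\gamma\sqrt{\lambda_0\varepsilon}}{n\alpha},\qquad T=\left\lceil\frac{450\,nR_0}{\gamma\lambda_0\sqrt\varepsilon}\right\rceil .\tag{4}$$
It states that $\min_{t\le T}L(W_t)\le\varepsilon$ with probability at least $1-\delta$, for every $\alpha>0$ and every $m$ above an explicit threshold.

## 3 Hitting-Time Lower Bound

**Theorem 3.1 (Matching lower bound).** *There are absolute constants $c,C,n_0>0$ as follows. For every $n\ge n_0$ and $\lambda_0\in(0,c]$, there are unit inputs in dimension $d\le n+201$, with $\lambda_{\min}(H^\infty)=\lambda_0$, that have the property below.*

*Fix $\mu\in[0,1)$, $R>0$, $0<\varepsilon\le c\lambda_0R^2/n$, $\delta\in(0,1)$ and a horizon $T$. There is $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$ and every $\eta>0$, some deterministic labels with $|y|\le R$ satisfy the following for all sufficiently large $m$, with probability at least $1-\delta$.*

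*(a) If $\eta\ge C\dfrac{(1-\mu)\sqrt{\lambda_0\varepsilon}}{n\alpha}$, then $L(W_t)>\varepsilon$ for all $t\le T$.*

*(b) Otherwise, $L(W_t)>\varepsilon$ for all $t\le\dfrac{c\,nR}{(1-\mu)\lambda_0\sqrt\varepsilon}$.*

For $|y|\le R$ and $\alpha\le R/\sqrt n$, we have $R_0\le R\sqrt{4.5/\delta}$. At fixed $\delta$, both quantities in (4) are therefore optimal up to constant factors. Taking $R=\sqrt n$ gives the informal statement.

**Scope: what the quantifiers cover.** The guarantee (4) is uniform over labels of bounded norm, small output scales and large widths. Theorem 3.1 rules out any better guarantee with that uniformity. The hard labels depend on $\eta$, so the theorem does not cover a learning rate tuned to one label vector. The proof takes $\alpha_0$ at least exponentially small in $T$ and gives no explicit width. It does not decide the case of fixed $\alpha$ with $\varepsilon\to0$, and its constants are not meant for practical problem sizes.

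**What is specific to Muon.** The theorem of [1] also covers normalized momentum, in which $\mathrm{NS}(B)$ is replaced by $B/\|B\|$. That method satisfies a stronger bound.

**Proposition 3.2 (No Newton–Schulz steps).** *Take any unit inputs with $\lambda_0>0$, and let $\kappa=n/\lambda_0$ and $|y|\le R$. Run normalized momentum with $\alpha\eta=\frac\gamma4\sqrt{\varepsilon/n}$. For sufficiently small $\alpha$ and then sufficiently large $m$, it reaches loss $\varepsilon$ with probability at least $1-\delta$ within*
$$2+\gamma^{-1}\big(8R\sqrt{\kappa/\varepsilon}+20\kappa^{3/2}\big)\quad\text{steps.}$$

For $\varepsilon\le R^2/\kappa^2$, this is $O(\sqrt\kappa\,R/(\gamma\sqrt\varepsilon))$, whereas Muon needs $\Omega(\kappa R/(\gamma\sqrt\varepsilon))$.

**Why the factors multiply.** In a direction with kernel eigenvalue of order $n$, one step changes the gradient $\Xi(e)$ by order $hn$. A persistent torque lets these changes accumulate for $1/\gamma$ steps, which sustains a gradient of order $hn/\gamma$. A slow direction is then held at a fixed fraction of that gradient. If its eigenvalue is $\lambda_0$, its residual has order $hn/(\gamma\sqrt{\lambda_0})$. The lemmas below make this rigorous. They are proved in Appendix B.

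### 3.1 From Torque to Trapping

For matrices or features $A_1,\dots,A_4$ and $z=(b,s,l)\in\mathbb R^2\times\mathbb R\times\mathbb R$, let
$$A(z)=\sum_gz_gA_g,\qquad F_g(z)=\langle A_g,\mathrm{NS}(A(z))\rangle,\qquad f=(F_1,F_2).$$
The field $F$ is unchanged by positive scaling of $z$. Given $c_0\in(0,1]$, $0<\sigma_-<\sigma_+$ and $\sigma_0,\nu>0$, put
$$\varrho=\frac{c_0^3}{7000},\qquad \mathcal I_3=[\sigma_-,\sigma_+],\qquad \mathcal I_4=[-\sigma_0,\sigma_0],\qquad \mathcal K=\{\varrho\le|b|\le\varrho^{-1}\}\times\mathcal I_3\times\mathcal I_4 .$$
We call the quadruple *trapping*, with these constants, if two conditions hold.

**(T1) Torque.** On $\mathcal K$, and at every point $(b,0,0)$ with $b\neq0$,
$$|f|\le1,\qquad f\wedge b\ge c_0|b|,\qquad f^\top b\ge c_0|b|.\tag{5}$$

**(T2) Inward drift.** For $z\in\mathcal K$ and $g\in\{3,4\}$, we have $|F_g(z)|\le100$. Moreover, $F_g(z)<0$ if $z_g$ is within $2\nu$ of the left end of $\mathcal I_g$, and $F_g(z)>0$ if it is within $2\nu$ of the right end.

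**Lemma 3.3 (Trapping features exist).** *There are symmetric $\mathsf A_1,\mathsf A_2,\mathsf A_3\in\mathbb R^{10\times10}$ and $\zeta>0$ with the following property. Define*
$$A_g^\circ=(I_{20}\otimes\mathsf A_g)\oplus(0)\quad(g\le3),\qquad A_4^\circ=0_{200\times200}\oplus(1).$$
*Every quadruple with $\|A_g-UA_g^\circ V^\top\|\le\zeta$ for all $g$, where $U,V$ are linear isometries, is trapping with one fixed set of constants. Moreover, some signed permutation matrix $J$ anticommutes with $\mathsf A_1,\mathsf A_2$ and commutes with $\mathsf A_3$.*

The next lemma shows that torque prevents collapse, uniformly in the momentum.

**Lemma 3.4 (Planar motion).** *In $\mathbb R^2$, let $b_0=0$, $|v_0|=V\in(0,1/\gamma]$, $b_t=\mu b_{t-1}+v_{t-1}$ and $v_t=v_{t-1}-f_t$. Suppose that $(f_t,b_t)$ satisfies (5) for $1\le t\le N$, where $N\ge0$. Then:*

*(a) $|v_t|\ge c_0$ and $|b_{t+1}|\ge c_0$ for $1\le t\le N$;*

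*(b) $|v_t|\ge\varrho V$ for $0\le t\le N$;*

*(c) if $V=1/\gamma$, then $\varrho\le\gamma|b_t|/S_t\le\varrho^{-1}$ for $1\le t\le N+1$.*

**Lemma 3.5 (Permanent trapping).** *Let the quadruple be trapping, with weights $\omega_1=\omega_2=\Lambda$ and $0<\omega_3,\omega_4\le\nu\Lambda/100$. Consider*
$$z_t=\mu z_{t-1}+p_{t-1},\qquad p_{t,g}=p_{t-1,g}-\frac{\omega_g}\Lambda F_g(z_t),\qquad z_0=0.\tag{6}$$
*If $p_0=\gamma^{-1}(1,0,\sigma_+,0)$, then $\gamma z_t/S_t\in\mathcal K$ for all $t\ge1$, and $p_{t,3}\ge\sigma_-/\gamma$ for all $t\ge0$.*

Recursion (6) is rescaled Muon on a convex least-squares problem with measurements $\sqrt{\omega_g}\langle A_g,W\rangle$. By Lemma 3.3, trapping occurs on an open set of such problems.

### 3.2 From Four Features to a ReLU Network

**Lemma 3.6 (Realization).** *For all sufficiently large $n$ and sufficiently small $\lambda_0>0$, with absolute thresholds, there are unit inputs in dimension $d\le n+201$ with $\lambda_{\min}(H^\infty)=\lambda_0$, and orthonormal $\xi^1,\dots,\xi^4\in\mathbb R^n$, such that:*

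*(a) $\mathcal F$ maps each of $\operatorname{span}(\xi^1,\dots,\xi^4)$ and $\operatorname{span}(\xi^1,\xi^2)$ into itself;*

*(b) $\Xi(\xi^g)=\sqrt{\omega_g}A_g$, where the features and weights are as in Lemma 3.5 with absolute trapping constants, $\Lambda\asymp n$ and $\omega_3\asymp\lambda_0$;*

*(c) there are unit vectors $\chi\in\mathbb R^n$ and $v\in\mathbb R^d$, and $\theta\le\frac12$ with $\theta\asymp\sqrt{\lambda_0}$, such that $\sum_i\chi_i\sigma(w^\top x_i)=\theta\,w^\top v$ for every $w$.*

**Lemma 3.7 (Finite width).** *Fix inputs with $\lambda_0>0$, and fix $T$, $\delta$ and $a>0$. There is $\alpha_1>0$ with the following property. Suppose that $y\ne0$, that (3) satisfies $|\beta_t|\ge ah$ for $2\le t\le T$, and that $\alpha\le\alpha_1\min\{h,|y|\}$. Then for all sufficiently large $m$, with probability at least $1-\delta$, the residuals $\hat e_t=y-u(W_t)$ satisfy*
$$|\hat e_0-y|\le|y|/2,\qquad |\hat e_t-e_t|\le ah/2\quad(1\le t\le T).$$
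*The same holds for normalized momentum.*

## 4 Proof of the Lower Bound

At large learning rates we trap the kernel recursion and transfer the result to finite width. At small learning rates, one linear combination of the predictions moves too slowly.

*Proof of Theorem 3.1.* Take the inputs of Lemma 3.6 and put $h_*=C\gamma\sqrt{\lambda_0\varepsilon}/n$. If $y\in\operatorname{span}(\xi^1,\dots,\xi^4)$, then (3) stays in this span. It becomes (6) in the coordinates
$$p_{t,g}=\frac{\sqrt{\omega_g}}{h\Lambda}\langle\xi^g,e_t\rangle,\qquad z_{t,g}=\frac{\sqrt{\omega_g}}{h\Lambda}\langle\xi^g,\beta_t\rangle .$$
Let $v_t$ and $b_t$ be the first two coordinates of $p_t$ and $z_t$.

**Large learning rates at infinite width.** Suppose $h\ge h_*$. Define
$$y^\star=\frac{h\Lambda}\gamma\left(\frac{\xi^1}{\sqrt\Lambda}+\frac{\sigma_+\xi^3}{\sqrt{\omega_3}}\right),\qquad\text{so that}\qquad |y^\star|\asymp\frac{hn}{\gamma\sqrt{\lambda_0}} .$$
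If $|y^\star|\le R$, take $y=y^\star$. Lemma 3.5 gives, for every $t\ge0$,
$$|e_t|\ge\frac{\sigma_-h\Lambda}{\gamma\sqrt{\omega_3}}\asymp\frac{hn}{\gamma\sqrt{\lambda_0}}\ge C\sqrt\varepsilon .$$
Fix $C$ large enough that this implies $|e_t|\ge3\sqrt\varepsilon$.

If $|y^\star|>R$, then $h\sqrt\Lambda/\gamma\ge c'R\sqrt{\lambda_0/n}$ for an absolute $c'\in(0,1]$. Take $y=c'R\sqrt{\lambda_0/n}\,\xi^1$. The trajectory stays in $\operatorname{span}(\xi^1,\xi^2)$, and $|v_0|=|y|/(h\sqrt\Lambda)\le1/\gamma$. Starting from $b_1\neq0$, condition (T1) and Lemma 3.4(a) show inductively that $b_t\ne0$ and that (5) holds at every step. Lemma 3.4(b) gives $|e_t|\ge\varrho|y|$. This is at least $3\sqrt\varepsilon$ if $c$ is small.

**Transfer to finite width.** In both cases, Lemma 3.4(a) gives $|e_t|,|\beta_{t+1}|\ge ah$ for $t\ge1$, where $a=c_0\sqrt\Lambda$. Also $|y|\ge3\sqrt\varepsilon$. Take $\alpha_0\le\alpha_1\min\{h_*,\sqrt\varepsilon\}$, which does not depend on $\eta$. With probability at least $1-\delta$, Lemma 3.7 gives
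$$|\hat e_t|\ge\tfrac12|e_t|\ge\tfrac32\sqrt\varepsilon\qquad(0\le t\le T).$$
Hence $L(W_t)\ge\frac98\varepsilon$, which proves (a).

**Small learning rates.** Suppose $h<h_*$ and take $y=R\chi$. By Lemma 3.6(c), at every width,
$$\langle\chi,u(W)\rangle=\frac\theta{\sqrt m}\sum_ra_r\,w_r^\top v .$$
At initialization this has mean zero and variance $\alpha^2\theta^2$. If $\alpha_0\le R\sqrt\delta/4$, its absolute value is at most $R/4$ with probability at least $1-\delta$. By the spectral-norm bound, each update changes it by at most $\frac54\theta h$. So $|\hat e_t|\ge R/2$ whenever
$$t\le\frac R{5\theta h_*}\asymp\frac{nR}{\gamma\lambda_0\sqrt\varepsilon}.$$
For small $c$ we have $R^2/8>\varepsilon$, and (b) follows. ∎

## 5 Conclusion

For small targets, the learning rate and iteration budget of [1] are optimal for tuned Muon over the class of problems their theorem covers. The dependence on conditioning is caused by the Newton–Schulz steps, since normalized momentum needs only its square root. No momentum parameter improves the worst-case order.

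**Future work.** Three cases remain open: (i) fixed output scale and polynomial width, where random initialization breaks the symmetry we use; (ii) the classical Newton–Schulz polynomials, which have no overshoot; and (iii) Nesterov momentum and learning-rate schedules.

## Reproducibility Statement

No simulation is used. The proof needs the bounds on $\Phi$ quoted in Section 2.1 and the elementary evaluations of $\phi$ in Appendix B.1.

## Appendix A. Comparison with Prior Bounds

| Reference | Update and problem | Statement |
|---|---|---|
| [3] | Exact polar factor, isotropic quadratic | Order $\varepsilon^{-1/2}$ steps |
| [4] | Newton–Schulz without momentum, quadratics | One of two consecutive errors is $\Omega(\eta)$ |
| [1] | Tuned Muon, ReLU network | $O\big(nR/(\gamma\lambda_0\sqrt\varepsilon)\big)$ steps |
| **Theorem 3.1** | Tuned Muon, ReLU network | $\Omega\big(nR/(\gamma\lambda_0\sqrt\varepsilon)\big)$ steps for every $\eta$ |
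| **Proposition 3.2** | Normalized momentum, ReLU network | $O\big(\sqrt nR/(\gamma\sqrt{\lambda_0\varepsilon})\big)$ steps |

The last three rows are compared at fixed $\delta$, small $\varepsilon$ and $\alpha$, and large $m$.

## Appendix B. Proofs of the Supporting Results

### B.1 Trapping features

*Proof of Lemma 3.3.* Part 1 locates the first maximum of $\Phi$. Part 2 produces the torque, Part 3 produces the inward drift, and Part 4 treats perturbations.

**Part 1.** As a function of $x^2$, the derivative $\phi'(x)=3.4445-14.325x^2+10.1575x^4$ decreases on $[0,0.7]$. It is positive at $x^2=0.30$ and negative at $x^2=0.31$. Let $x_a$ be the root between these points. Then:

- $\phi$ is increasing on $[0,x_a]$, and $\phi(x)\ge2x$ there;
- $\phi''(x)=x(-28.65+40.63x^2)<0$ on $(0,x_a]$;
- $\phi'''(x_a)=-28.65+121.89x_a^2>0$.

Taking four successive preimages of $x_a$ in $[0,x_a]$ gives $x_*\in(0,x_a/16]$. The map $\Psi=\phi^{\circ4}$ is increasing and concave on $[0,x_*]$, with $\Psi(x_*)=x_a$ and $\Psi'(x_*)>0$. At $x_*$, the chain rule gives
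$$\Phi'=0,\qquad \Phi''=\phi''(x_a)\Psi'^2<0,\qquad \Phi'''=\phi'''(x_a)\Psi'^3+3\phi''(x_a)\Psi'\Psi''>0.\tag{7}$$
Also $40x_*^2<1/20$.

Let $Q(a)=P(a/40)$. Then $Q\ge\frac23$ on $[0,1]$ and $\deg Q>1$. Moreover $Q'(0)<0$, because every iterate of $\phi$ has a positive linear coefficient and a negative cubic coefficient.

**Part 2.** The polynomials $1$, $Q(a)$ and $aQ'(a)$ are linearly independent, as their linear and leading coefficients show. Hence there are arbitrarily small $a_1,a_2,a_3>0$ for which the vectors
$$(1)_{j=1}^3,\qquad (Q(a_j))_{j=1}^3,\qquad (a_jQ'(a_j))_{j=1}^3\tag{8}$$
are independent. Put $a_0=40x_*^2$, $a_4=1-\sum_{j=0}^3a_j>0$ and $m_0=\sum_{j=0}^4a_jQ(a_j)\ge\frac23$.

On the plane $\{q\in\mathbb R^3:\sum_jq_j=0\}$, consider the bilinear form
$$\mathcal B(q,q')=-m_0\sum_jQ'(a_j)q_jq'_j+\Big(\sum_ja_jQ'(a_j)q_j\Big)\Big(\sum_jQ(a_j)q'_j\Big).$$
Choose $a_1,a_2,a_3$ so small that its symmetric part is positive definite. This is possible because $Q'(0)<0$ and the last term tends to zero. By (8), the two functionals in the last term are independent on the plane, so $\mathcal B$ is not symmetric. Take a basis $U,U'$ that is orthonormal for the symmetric part. Then $\mathcal B(U,U')\ne0$, and we choose the sign of $U'$ to make it positive.

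For $u\in\mathbb R^2$, let
$$\mathsf D(u)=\begin{pmatrix}u_1&u_2\\u_2&-u_1\end{pmatrix},\qquad\text{so that}\qquad \mathsf D(u)^2=|u|^2I,\quad\langle\mathsf D(u),\mathsf D(u')\rangle=2u^\top u'.$$
For small $\iota>0$, set $\Gamma_j=a_jI+\iota\,\mathsf D(U_j,U'_j)$ for $j=1,2,3$, and $\Gamma_j=a_jI$ for $j=0,4$. These matrices are positive definite and sum to $I$. For a positive definite $2\times2$ matrix $\mathsf N$, define
$$b_1\mathsf A_1+b_2\mathsf A_2=\bigoplus_{j=0}^4\mathsf D(\Gamma_j^{1/2}\mathsf Nb),\qquad \mathsf A_3=I_2\oplus0_{8\times8}.$$
The direct sum of five rotations by $\pi/2$ is the required matrix $J$. We have $\|A^\circ(z)\|^2=40|\mathsf Nb|^2+40s^2+l^2$, and
$$f(b,0,0)=\sqrt{40}\,\mathsf N\,f^0\!\left(\frac{\mathsf Nb}{|\mathsf Nb|}\right),\qquad f^0(u)=\sum_{j=0}^4Q(u^\top\Gamma_ju)\,\Gamma_ju .$$

Let $\mathsf M=\sum_jQ(a_j)\Gamma_j\succ0$ and $u=(\cos\psi,\sin\psi)$. Put $q=U\cos2\psi+U'\sin2\psi$ and $q'=U'\cos2\psi-U\sin2\psi$. For $j=1,2,3$, direct calculation gives $u^\top\Gamma_ju=a_j+\iota q_j$ and $u\wedge\Gamma_ju=\iota q_j'$. Hence
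$$\Gamma_ju\wedge\mathsf Mu=\iota\Big(a_j\sum_{i=1}^3Q(a_i)q'_i-m_0q'_j\Big)+O(\iota^2).$$
Subtracting $\mathsf Mu$ from $f^0(u)$, we obtain, uniformly in $\psi$,
$$f^0(u)\wedge\mathsf Mu=\sum_{j=1}^3\big(Q(a_j+\iota q_j)-Q(a_j)\big)\,\Gamma_ju\wedge\mathsf Mu=\iota^2\mathcal B(q,q')+O(\iota^3).$$
The pair $(q,q')$ is a rotation of $(U,U')$. The symmetric part of $\mathcal B$ vanishes on it, and the antisymmetric part is unchanged. Thus $\mathcal B(q,q')=\mathcal B(U,U')>0$. Fix $\iota$ so that $f^0(u)\wedge\mathsf Mu>0$ on the whole circle.

Take $\mathsf N$ to be a positive multiple of $\mathsf M^{-1/2}$, small enough that $|f(b,0,0)|<1$. If $u=\mathsf Nb/|\mathsf Nb|$, then $b$ is a positive multiple of $\mathsf N\mathsf Mu$. Since $\det\mathsf N>0$, we get $f\wedge b>0$ at $(b,0,0)$. At the same point, $f^\top b=\langle A^\circ(z),\mathrm{NS}(A^\circ(z))\rangle>0$.

**Part 3.** Now let $\Gamma_0=40x^2I$ with $x$ near $x_*$. Adjust $\Gamma_4$ to preserve $\sum_j\Gamma_j=I$, and keep everything else fixed. By continuity and homogeneity, there is $c_0\in(0,1]$ such that (5) holds strictly whenever $b\neq0$, $|s|,|l|\le c_0|b|$ and $|x-x_*|\le c_0$. This fixes $\varrho$ and the annulus $\varrho\le|b|\le\varrho^{-1}$.

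Let $l=0$ and $\tau=s/(\sqrt{40}|\mathsf Nb|)$. The block with $j=0$ has eigenvalues $s\pm\sqrt{40}\,x|\mathsf Nb|$. Therefore
$$F_3=20\left[\Phi\!\left(\frac{x+\tau}{\sqrt{1+40\tau^2}}\right)-\Phi\!\left(\frac{x-\tau}{\sqrt{1+40\tau^2}}\right)\right]=40\Phi'(x)\tau+O(\tau^3).$$
At $x=x_*$, the expansion is
$$F_3=40\tau^3\big(\tfrac16\Phi'''(x_*)-20x_*\Phi''(x_*)\big)+O(\tau^5),$$
whose leading coefficient is positive by (7). We can therefore make the following choices in order, each uniformly over the annulus.

1. Choose $\sigma_+\in(0,c_0\varrho]$ such that $F_3(b,\sigma_+,0)>0$ at $x=x_*$.
2. Fix $x\in(x_*,x_*+c_0]$ so close to $x_*$ that this persists and $\Phi'(x)<0$.
3. Choose $\sigma_-\in(0,\sigma_+)$ such that $F_3(b,\sigma_-,0)<0$.
4. Choose $\sigma_0\in(0,c_0\varrho]$ such that both signs persist for $|l|\le\sigma_0$.

Finally, $F_4=\Phi(l/\|A^\circ(z)\|)$ has the sign of $l$, and $|F_3|,|F_4|\le50$. Compactness gives $\nu>0$ for which (T2) holds.

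**Part 4.** Isometries do not change $F$. All the required inequalities are strict and are imposed on compact sets on which $A^\circ(z)\ne0$. For the points $(b,0,0)$, it suffices to consider $|b|=1$. By (1), a perturbation of size $\zeta$ changes $F$ by $O(\zeta)$ on these sets, independently of the dimension. ∎

### B.2 Planar motion

*Proof of Lemma 3.4.* **Part 1.** Let $\ell_t=b_t\wedge v_t$ and $M_t=\sum_{j=1}^t\mu^{t-j}|b_j|$. The recursion gives $\ell_t=\mu\ell_{t-1}+f_t\wedge b_t$. Hence, for $t\le N$,
$$\ell_t\ge c_0M_t\ge c_0|b_t|,\qquad b_t\wedge b_{t+1}=\ell_t,\qquad b_{t+1}\wedge v_t=\mu\ell_t.\tag{9}$$
Since $b_1=v_0\ne0$, claim (a) follows by induction.

**Part 2.** By (2), $|b_t/S_t-v_{t-1}|\le1/\gamma$. Thus $f_t^\top v_{t-1}\ge c_0|v_{t-1}|-2/\gamma$. If $|v_{t-1}|\ge3/(c_0\gamma)$, this is at least $1$, and so $|v_t|^2\le|v_{t-1}|^2-1$. Otherwise $|v_t|\le3/(c_0\gamma)+1$. It follows that $|v_t|\le4/(c_0\gamma)$ for $t\le N$. The vector $b_t/S_t$ is a weighted average of $v_0,\dots,v_{t-1}$, which gives the upper bound in (c).

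If $V<12/c_0$, the lower bounds follow from (a). Indeed, $c_0\ge c_0^2V/12$. When $V=1/\gamma$, the ratio $\gamma|b_t|/S_t$ equals $1$ at $t=1$ and is at least $c_0\gamma^2\ge c_0^3/144$ afterwards.

**Part 3.** Assume $V\ge12/c_0$, and let $k=\lfloor c_0V/12\rfloor\ge c_0V/24$. Then $\gamma k\le c_0/12$ and $\mu^{2k}\ge\frac12$.

For $t\le\min\{2k,N\}$, we have $|v_t-v_0|\le V/2$. Hence $|v_t|\ge V/2$ and $|b_{t+1}|\ge S_{t+1}V/2$, which proves the claims for these times. If $N\ge2k$, it also gives
$$M_{2k}\ge\frac12\sum_{j=1}^{2k}\frac j2\cdot\frac V2\ge k^3 .$$

Let $2k\le t\le N$ and suppose that $M_t\ge k^3$. For $t-k<i\le t$,
$$b_i-\mu^kb_{i-k}=\sum_{j<k}\mu^jv_{i-1-j},$$
and each vector $v_{i-1-j}$ is within $2k$ of $v_t$. So $|b_i|+|b_{i-k}|\ge\frac k2(|v_t|-2k)$. The sum of the left side over these $k$ values of $i$ is at most $2M_t$. Therefore
$$|v_t|\le2k+\frac{4M_t}{k^2}\le\frac{6M_t}{k^2}.$$
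By (9),
$$|b_{t+1}|\ge\frac{\mu c_0M_t}{|v_t|}\ge\frac{c_0k^2}{12}\ge\gamma k^3 .$$
Thus $M_{t+1}=\mu M_t+|b_{t+1}|\ge k^3$, and the induction continues. Since $c_0k^2/12\ge c_0^3V^2/6912$ and $S_{t+1}\le1/\gamma$, this proves the lower bound in (c).

**Part 4.** Let $2k\le t\le N$. If $|v_t|>k$, claim (b) holds. Otherwise, for $0\le j<k$,
$$|b_t-\mu^jb_{t-j}|\le\sum_{i<j}|v_{t-1-i}|\le2k^2 .$$
Summing over $j$ gives $k|b_t|\le M_t+2k^3\le3M_t$. By (9), $|v_t|\ge c_0M_t/|b_t|\ge c_0k/3\ge\varrho V$. ∎

### B.3 Permanent trapping

*Proof of Lemma 3.5.* Put $\bar z_t=\gamma z_t/S_t$. Suppose that $\bar z_j\in\mathcal K$ for $1\le j<t$, and that $\gamma p_{j,g}\in\mathcal I_g$ for $0\le j<t$ and $g=3,4$. This holds for $t=1$.

By (T1) and Lemma 3.4(c) with $N=t-1$, the planar part of $\bar z_t$ lies in the annulus. For $g=3,4$, the coordinate $\bar z_{t,g}$ is a convex combination of points of $\mathcal I_g$. Hence $\bar z_t\in\mathcal K$.

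By (T2), each step through time $t$ changes $p_{\cdot,g}$ by at most $\nu$. So (2) gives $|\bar z_{t,g}-\gamma p_{t-1,g}|\le\nu$. If $\gamma p_{t-1,g}$ is farther than $\nu$ from an endpoint of $\mathcal I_g$, it cannot cross that endpoint in one step. Otherwise $\bar z_{t,g}$ is within $2\nu$ of the endpoint, and by (T2) the step points inward. Thus $\gamma p_{t,g}\in\mathcal I_g$. ∎

### B.4 Realization by ReLU features

*Proof of Lemma 3.6.* Part 1 defines the inputs and Part 2 gives their symmetries. Part 3 computes the features, and Part 4 computes $\lambda_0$.

**Part 1.** Each input has a *core* in $\mathbb R^{10\times10}\times\mathbb R^{10\times10}\times\mathbb R$ and one further nonzero coordinate, which brings its norm to one. Let $\mathcal O$ be the group of $10\times10$ signed permutation matrices. Let $r>0$ be small and $\theta\in(0,\frac12]$.

- **Classes $g=1,2,3$.** Class $g$ has $n_g$ inputs, equally many for each pair $(O,\chi)\in\mathcal O\times\{\pm1\}$. The core is $(rO,\ \chi r\mathsf A_gO,\ \chi r\mathbf 1\{g=3\})$. Each input has its own further coordinate, with a positive entry.
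- **Class 4.** There are $n_4=4$ inputs, indexed by $\chi,\chi'\in\{\pm1\}$. The core is $(0,0,\chi\theta)$. These inputs share one further coordinate, with entry $\chi'\sqrt{1-\theta^2}$.
- **Padding.** Each remaining input is a new basis vector, with zero core.

We take $r$ small enough that all cores have squared norm at most $\frac12$. Both $r$ and $n_3$ will be absolute constants. Let $n_1=n_2$ be the largest multiple of $2|\mathcal O|$ with $2n_1+n_3+4\le n$. For large $n$, we have $n_1\ge\max\{n_3,n/4\}$. Let $\chi^g\in\mathbb R^n$ have entries $\chi_i/\sqrt{n_g}$ on class $g$ and zeros elsewhere.

**Part 2.** Suppose that an orthogonal map $U$ permutes the inputs. The isometry $A\mapsto UA(U^\top\,\cdot\,)$ permutes the $\Xi_i$ in the same way and commutes with $\mathrm{NS}$. So $\mathcal F$ commutes with this permutation. Since $\mathcal F$ is odd, it preserves both the subspace fixed by the permutation and the subspace negated by it.

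We use the following maps, with the further coordinates permuted to match.

1. The maps $(Y,Y',t)\mapsto(YO',Y'O',t)$ for $O'\in\mathcal O$, permutations of repeated copies, and the sign change of the further coordinate of class 4. They preserve the class and the sign $\chi$, and together they act transitively on the inputs of each class and sign.
2. The map $(Y,Y',t)\mapsto(Y,-Y',-t)$. It reverses every sign $\chi$ and fixes the padding.
3. The map $(Y,Y',t)\mapsto(JY,-JY',-t)$. It sends $(O,\chi)$ to $(JO,\chi)$ in classes 1 and 2, and it reverses $\chi$ in classes 3 and 4.

The vectors fixed by the maps in 1 and negated by map 2 are exactly $\operatorname{span}(\chi^1,\dots,\chi^4)$. Among them, those fixed by map 3 are exactly $\operatorname{span}(\chi^1,\chi^2)$. Both spans are therefore invariant under $\mathcal F$.

**Part 3.** Write the core of $w$ as $(\Omega,\Omega',\omega)$. Define features, supported on the core coordinates, by
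$$\mathcal A_g(w)=(\mathsf A_g\Omega',\mathsf A_g\Omega,0)\quad(g\le3),\qquad \mathcal A_4(w)=v:=(0,0,1).$$
The entries of $\Omega'$ and $\Omega$, together with the constant $1$, are orthonormal in $L^2$. So these features are an isometric copy of $A^\circ$.

Class 4 consists of two antipodal pairs. The identity $\sigma(t)-\sigma(-t)=t$ gives the formula in (c) with $\chi=\chi^4$. Differentiating it gives $\Xi(\chi^4)=\theta\mathcal A_4$ almost everywhere.

For $g\le3$, let $u_i$ be the cores in class $g$, and consider
$$n_g^{-1/2}\,\Xi(\chi^g)=\frac1{n_g}\sum_{i\text{ in class }g}\chi_ix_i\mathbf 1\{w^\top x_i\ge0\}.$$
Its part outside the core has norm at most $n_g^{-1/2}$. Given the core of $w$, the indicators are independent. Replacing them by their conditional means therefore changes the core part by at most $n_g^{-1/2}$ in $L^2$. By Taylor's formula for the Gaussian distribution function, these means are $\frac12+\langle u_i,w\rangle/\sqrt{2\pi}+O(r^3)$ in $L^2$.

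Averaging over $\mathcal O$ gives $\operatorname{avg}O=0$ and $\operatorname{avg}\big(O\langle O,\Omega\rangle\big)=\Omega/10$. Averaging also over $\chi$, we find
$$\operatorname{avg}(\chi_iu_i)=r\mathbf 1\{g=3\}\,v,\qquad \operatorname{avg}\big(\chi_iu_i\langle u_i,w\rangle\big)=\frac{r^2}{10}\mathcal A_g(w).$$
With $\tau=r^2/(10\sqrt{2\pi})$ and $\varpi=r\sqrt{n_3}/2$, this yields
$$\Xi(\chi^g)=\tau\sqrt{n_g}\,A_g+\mathbf 1\{g=3\}\,\varpi\mathcal A_4,\qquad \|A_g-\mathcal A_g\|=O\big(r^2+r^{-2}n_g^{-1/2}\big),$$
where the first equation defines $A_g$.

Put $\xi^1=\chi^1$, $\xi^2=\chi^2$, $\omega_4=\theta^2+\varpi^2$, and
$$\xi^3=\frac{\theta\chi^3-\varpi\chi^4}{\sqrt{\omega_4}},\qquad \xi^4=\frac{\varpi\chi^3+\theta\chi^4}{\sqrt{\omega_4}} .$$
Part 2 now gives (a). Moreover, $\Xi(\xi^g)=\sqrt{\omega_g}A_g$ with
$$\Lambda=\tau^2n_1,\qquad \omega_3=\frac{\theta^2\tau^2n_3}{\omega_4},\qquad A_4=\mathcal A_4+\frac{\varpi\tau\sqrt{n_3}}{\omega_4}A_3 .$$
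The last coefficient is at most $2\tau/r=O(r)$. Fix $r$ small and then $n_3$ large, so that $\|A_g-\mathcal A_g\|\le\zeta$ for all $g$ and $\theta$. By Lemma 3.3, the quadruple is trapping. We have $\Lambda\asymp n$, $\omega_3\asymp\theta^2$ and $\omega_4\asymp1$, so the weight condition holds for large $n$.

**Part 4.** Let $\mathsf G$ be the Gram matrix of the cores, and apply $k$ entrywise. The Taylor coefficients of $k$ are nonnegative, so the Schur product theorem gives $k(\mathsf G)\succeq\mathsf G/4$.

The matrix $H'=H^\infty-k(\mathsf G)$ is block diagonal. Outside class 4, its blocks are scalars of size at least $\frac14$. To treat class 4, let $k_e(t)=t\arcsin t/(2\pi)\in[0,|t|/4]$ and $t_0=1-2\theta^2$. On the sign patterns $\chi$, $\chi'$, $\chi\chi'$ and $1$, this block has the respective eigenvalues
$$0,\qquad 1-\theta^2,\qquad \tfrac12-2k_e(t_0),\qquad \tfrac12+2k_e(t_0)-4k_e(\theta^2).$$
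The last three are at least $\theta^2$.

For $q\in\mathbb R^n$, write $q_g=\langle q,\chi^g\rangle$. Keeping only the last core coordinate in $\mathsf G$ gives
$$q^\top H^\infty q\ge(\varpi q_3+\theta q_4)^2+\max\Big\{\theta^2(|q|^2-q_4^2),\ \tfrac14q_3^2\Big\}.$$
Since $\theta^2q_4^2\le2(\varpi q_3+\theta q_4)^2+2\varpi^2q_3^2$, we obtain $\theta^2|q|^2\le(3+8\varpi^2)\,q^\top H^\infty q$. Testing with $q=\chi^4$ gives the other side of
$$\frac{\theta^2}{3+8\varpi^2}\le\lambda_{\min}(H^\infty)\le\theta^2 .$$
By continuity in $\theta$, every $\lambda_0\in\big(0,(12+32\varpi^2)^{-1}\big]$ is attained, with $\theta^2\asymp\lambda_0$. This completes (b) and (c). ∎

### B.5 Finite width

*Proof of Lemma 3.7.* Here $o(1)$ tends to zero in probability as $m\to\infty$, with everything else fixed. Part 1 uses the standard count of changed activations [11, 1].

**Part 1.** Let $Z(W)$ have entries $m^{-1/2}\operatorname{sign}(a_r)\mathbf 1\{w_r^\top x_i\ge0\}$ and rows $Z_i(W)$. By (1), all segments between the iterates up to time $T$ lie within distance $D=T\eta K_0$ of $W_0$. At any point $W$ on them, at most $D^2m^{2/3}$ columns have moved by more than $m^{-1/3}$. Hence, uniformly in $W$,
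$$\|Z(W)-Z(W_0)\|^2\le\frac1m\#\{(i,r):|w_r(0)^\top x_i|\le m^{-1/3}\}+nD^2m^{-1/3}=o(1).$$
We have $\mathbb E|u(W_0)|^2=n\alpha^2/2$, and each step changes $u$ by at most $\frac54h\sqrt n$. So the residuals are bounded in probability.

Put $\hat\beta_t=\sum_{j<t}\mu^j\hat e_{t-1-j}$ and $\hat\Xi(\beta)=\sum_i\beta_ix_iZ_i(W_0)$. The gradient formula, and integration of $u$ along each step, give
$$-B_t/\alpha=\hat\Xi(\hat\beta_t)+o(1),\qquad \hat e_{t,i}=\hat e_{t-1,i}-h\,x_i^\top\mathrm{NS}(-B_t/\alpha)Z_i(W_0)^\top+o(1).$$

**Part 2.** Fix $\beta\ne0$. Both $\|\hat\Xi(\beta)\|$ and $x_i^\top\mathrm{NS}(\hat\Xi(\beta))Z_i(W_0)^\top$ are functions of $Z(W_0)Z(W_0)^\top$ that are continuous at its expectation. By the law of large numbers, they converge to $\|\Xi(\beta)\|\ge\sqrt{\lambda_0}|\beta|$ and to $\mathcal F(\beta)_i$. Also $\|\hat\Xi(q)\|\le\sqrt n|q|$ for every $q$.

Apply (1) at $B=\hat\Xi(\beta_t)$, and put $K_1=K_0n/\sqrt{\lambda_0}$. This gives
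$$|\hat e_t-e_t|\le|\hat e_{t-1}-e_{t-1}|+K_1h\frac{|\hat\beta_t-\beta_t|}{|\beta_t|}+o(1).$$
Let $\Delta_t=\max_{j\le t}|\hat e_j-e_j|$. Since $\beta_1=y$ and $|\hat\beta_t-\beta_t|\le t\Delta_{t-1}$,
$$\Delta_T\le\Big(1+\frac{K_1T}a\Big)^T\Big(1+\frac{K_1h}{|y|}\Big)\Delta_0+o(1).$$
By Markov's inequality, $\Delta_0\le\alpha\sqrt{n/\delta}$ with probability at least $1-\delta/2$. It suffices to choose $\alpha_1$ so that
$$\alpha_1\sqrt{n/\delta}\,(1+K_1)(1+K_1T/a)^T\le\tfrac14\min\{a,1\}.$$
The argument applies unchanged when $P=1$, which is normalized momentum. ∎

### B.6 Normalized momentum

*Proof of Proposition 3.2.* Write $H=H^\infty$ and $|q|_H^2=q^\top Hq$, so that $\lambda_0I\preceq H\preceq nI$. In (3), we now have $\mathcal F(\beta)=H\beta/|\beta|_H$, which has norm at most $\sqrt n$. Put $e=e_{t-1}$ and $\bar\beta=\beta_t/S_t$. By (2),
$$|\bar\beta-e|\le\Delta:=h\sqrt n/\gamma=\sqrt\varepsilon/4 .$$
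We work before the first time at which $|e|\le\sqrt\varepsilon$, so $\bar\beta\ne0$. In any inner product, $\langle e,\bar\beta\rangle/\|\bar\beta\|\ge\|e\|-2\|e-\bar\beta\|$.

**Part 1.** Apply this inequality in the $H$ inner product. If $|e|\ge5\sqrt\kappa\Delta$, then
$$|e_t|^2\le|e|^2-2h\sqrt{\lambda_0}|e|+4h\sqrt n\Delta+h^2n\le|e|^2-h\sqrt{\lambda_0}|e| .$$
So $|e|$ falls by at least $h\sqrt{\lambda_0}/2$. Within $1+8R\sqrt{\kappa/\varepsilon}/\gamma$ steps, it is at most $5\sqrt\kappa\Delta$.

**Part 2.** Let $E_t^2=e_t^\top H^{-1}e_t$. Since $|e|>4\Delta$, the Euclidean version of the inequality gives $e^\top\bar\beta/|\bar\beta|_H\ge|e|/(2\sqrt n)$. Also $h\le|e|/(4\sqrt n)$. Hence
$$E_t^2=E_{t-1}^2-2h\frac{e^\top\bar\beta}{|\bar\beta|_H}+h^2\le E_{t-1}^2-\frac{h|e|}{2\sqrt n}\le E_{t-1}^2-\frac{hE_{t-1}}{2\sqrt\kappa}.$$
Thus $E_t$ falls by at least $h/(4\sqrt\kappa)$ per step. At the end of Part 1, it is at most $5\sqrt{\kappa/\lambda_0}\,\Delta$. So $|e_t|\le\sqrt\varepsilon$ within a further $1+20\kappa^{3/2}/\gamma$ steps.

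**Part 3.** Up to that time, $|\beta_t|\ge3\Delta\ge h$. If $|y|>\sqrt\varepsilon$, Lemma 3.7 with $a=1$ gives $|\hat e_t|\le\frac98\sqrt\varepsilon<\sqrt{2\varepsilon}$ at the hitting time. If $|y|\le\sqrt\varepsilon$, then for small $\alpha$ the initial loss is already at most $\varepsilon$ with probability at least $1-\delta$. ∎

## References

[1] A. Roy and S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[3] A. Gonon, A.-A. Muşat and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

[4] P. Jawanpuria, B. Garai and B. Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.

[5] E. Shulgin, S. Laing, A. Orvieto and P. Richtárik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton–Schulz. arXiv:2610.30280, 2026.

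[6] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

[7] H. Tao, D. Yu, D. Zou and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

[8] J.-K. Wang, C.-H. Lin and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network. ICML, 2021.

[9] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[10] M. V. Berry and P. Shukla. Classical dynamics with curl forces, and motion driven by time-dependent flux. Journal of Physics A 45, 305201, 2012.

[11] S. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
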